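# Double Sampling Cannot Replace the Transition Model: Tight Lower Bounds for Offline Goal-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The VP-learning algorithm of Zhu and Zhang (2023) solves offline goal-conditioned reinforcement learning (GCRL) given a realizable $\chi^2$-regularized value function and policy. In stochastic environments it also needs a realizable transition model, to remove the bias caused by squaring a conditional expectation. The classical remedy for this bias is to observe two independent next states. We prove that no fixed number of next states can replace the model, for any algorithm. This holds even with unlimited data, two candidate value functions, two candidate policies, and all-policy concentrability. We also determine how many next states are needed. With $N$ logged state-action pairs, where $N$ is at least a fixed polynomial in $1/\epsilon$, suboptimality $\epsilon$ requires

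$$\Theta\Big(\max\Big\{\epsilon^{-3/2},\ \min\Big\{\frac{\epsilon^{-4}}{\log N},\ \frac{\epsilon^{-6}}{\log^3N}\Big\}\Big\}\Big)$$

next states per pair. A model-free variant of VP-learning attains this bound. In particular, the best error achievable with $k$ next states per pair and unlimited pairs is $\Theta(k^{-2/3})$.

## 1 Introduction

Offline GCRL seeks policies for many goals from a fixed dataset. One successful approach regularizes the occupancy measure toward the data, minimizes the dual objective over state-value functions, and extracts a policy by weighted likelihood (Ma et al., 2022). Zhu and Zhang (2023) analyze a version called VP-learning. In deterministic environments, its function classes need only contain the regularized optimal value function $V_\alpha^*$ and policy $\pi_\alpha^*$, where $\alpha$ is the regularization strength.

For stochastic environments, they also assume a small class containing the true transition kernel. This gives up the model-free character of the method. The reason for the assumption is that the dual objective squares a conditional expectation, so its one-sample estimate is biased.

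The same bias arises in Bellman residual minimization, where two independent next states remove it (Baird, 1995). With such *double sampling*, realizability of $Q^*$ and all-policy concentrability suffice for efficient learning. This suggests a route to a model-free guarantee:

> *Can repeated next-state samples replace the transition model under the realizability assumptions of VP-learning? If so, how many are needed?*

We show that no constant number suffices. The dual objective squares the *positive part* of a conditional expectation, and $k$ samples of a binary outcome reveal only $k$ moments of its conditional mean. We turn this obstruction to estimating one objective into a lower bound on the suboptimality of every learner.

Suppose each of $N$ logged pairs comes with $k$ independent next states. Define

$$m=\min\{k,\lceil\log N\rceil\},\qquad \Gamma=\min\Big\{1,\ \frac{1}{\alpha\sqrt{km}},\ \frac{1}{\sqrt\alpha\,k^{1/4}m^{3/4}}\Big\}.\tag{1}$$

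Every algorithm has worst-case suboptimality $\Omega(\alpha+\Gamma)$ (Theorem 2). A modification of VP-learning achieves $O(\alpha+\Gamma)$ plus a term that vanishes polynomially in $N$ (Theorem 1). With the best choice of $\alpha$, there are three regimes (Theorem 3).

| Logged pairs ($N\ge\epsilon^{-11}$) | Next states per pair for suboptimality $\epsilon$ |
|---|---|
| $\log N\le\epsilon^{-1}$ | $\Theta(\epsilon^{-4}/\log N)$ |
| $\epsilon^{-1}\le\log N\le\epsilon^{-3/2}$ | $\Theta(\epsilon^{-6}/\log^3N)$ |
| $\log N\ge\epsilon^{-3/2}$ | $\Theta(\epsilon^{-3/2})$ |

Thus a learner with polynomial sample complexity needs nearly $\epsilon^{-4}$ next states per pair.

### 1.1 Related Work

**Offline RL with regularized realizability.** Zhan et al. (2022) avoid the conditional expectation by assuming a class that contains the optimal density ratio. Zhu and Zhang (2023) compute the ratio from the value function, using determinism or a model. We determine the cost of having neither a ratio class nor a model in stochastic environments.

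**Lower bounds for offline RL.** The closest lower bound is that of Foster et al. (2022), who show that value realizability and concentrability are insufficient with one next state. Jia et al. (2024) prove related results for policy evaluation with admissible and trajectory data. We borrow their device of hiding structure among many states that the function class cannot distinguish. The setting of Foster et al. becomes learnable at $k=2$, through Bellman residual minimization (Chen and Jiang, 2019; Duan et al., 2021). Our lower bound holds for every $k$. Liu et al. (2026) find a different barrier that persists under Bellman completeness. It relies on partial coverage, whereas our instances cover all policies.

**Nonsmooth functional estimation.** Pairing moment matching with localized polynomial estimators is an established method (Lepski et al., 1999; Cai and Low, 2011). Jiao et al. (2018) use it for a kink near the end of an interval, and our estimator follows their classify-then-approximate design. The scale $1/\sqrt{km}$ appears in learning populations of Bernoulli parameters (Tian et al., 2017; Vinayak et al., 2019). Hu et al. (2020) analyze plug-in estimators for general nested objectives.

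Two further steps are needed here. The lower bound must embed the matched distributions in MDPs whose exact regularized solutions form a class of size two. The upper bound must handle incorrect value functions, whose advantages can leave the interval of approximation.

## 2 Preliminaries

**Basic notations.** Write $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $\|f\|_{2,\mu}^2=\mathbb E_\mu f^2$. Logarithms are natural. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the parameters $\gamma,C,V_{\max}$ below. They are absolute in Lemma 1, Lemma 4 and Theorem 2. Throughout, $N\ge3$, $k\ge1$ and $0<\alpha\le1$. With $m$ and $\Gamma$ as in (1), put

$$\ell=\sqrt{m/k},\qquad\kappa=\alpha\Gamma=\min\{\alpha,\ \ell/m,\ \sqrt{\alpha\ell}/m\}.$$

**Goal-conditioned reinforcement learning.** The state, action and goal sets $\mathcal S,\mathcal A,\mathcal G$ are finite but arbitrarily large. An instance has a transition kernel $P$, rewards $r(s;g)\in[0,1]$, an initial distribution $\rho$, a goal distribution $p$ and a discount $\gamma\in(0,1)$. Let $\mathbb E_0$ denote expectation under $\rho\times p$. A policy has occupancy and return

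$$d^\pi(s,a,g)=(1-\gamma)p(g)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a\mid\pi,g),\qquad J(\pi)=\mathbb E_{d^\pi}r.$$

An optimal policy is denoted by $\pi^*$. As in Zhu and Zhang (2023), the policy $\pi_d$ induced by an occupancy $d$ is its conditional action distribution, taken to be uniform at unvisited states.

**Offline data with repeated next states.** Let $\mu$ be the occupancy of a behavior policy. The dataset consists of $N$ independent records

$$(s_i,a_i,g_i,r_i,s'_{i,1},\dots,s'_{i,k}).$$

Here $(s_i,a_i,g_i)\sim\mu$, $r_i=r(s_i;g_i)$, and the $k$ next states are independent draws from $P(\cdot|s_i,a_i)$. The learner also has $N$ independent samples $(s_{0,i},g_{0,i})\sim\rho\times p$. The usual model is $k=1$.

**Function approximation.** The learner receives a finite class $\mathcal V$ of functions $\mathcal S\times\mathcal G\to[0,V_{\max}]$ and a finite policy class $\Pi$. Set

$$\mathcal TV(s,a;g)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s';g),\qquad U_V=r+\gamma\mathcal TV-V+\alpha.$$

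Telescoping gives, for every $\pi$ and $V$,

$$J(\pi)=(1-\gamma)\mathbb E_0V+\mathbb E_{d^\pi}U_V-\alpha.\tag{2}$$

**Offline data coverage.** The concentrability of $\pi$ is $C^\pi=\|d^\pi/\mu\|_\infty$, with $0/0=0$.

## 3 Algorithms

Let $d_\alpha^*$ be the unique maximizer of $\mathbb E_dr-\frac\alpha2\mathbb E_\mu(d/\mu-1)^2$ over occupancies $d\ll\mu$, and let $\pi_\alpha^*=\pi_{d_\alpha^*}$. The dual objective of VP-learning is

$$L_\alpha(V)=\alpha(1-\gamma)\mathbb E_0V+\tfrac12\mathbb E_\mu(U_V)_+^2.$$

A regularized optimal value function $V_\alpha^*$ is a function satisfying

$$d_\alpha^*=\mu\cdot(U^*)_+/\alpha,\qquad\text{where } U^*=U_{V_\alpha^*}.\tag{3}$$

The next proposition is standard duality. Its identity contains the semi-strong convexity used by Zhu and Zhang (2023).

**Proposition 1 (Optimality certificate).** *Suppose $\mu\cdot(U_{V^\circ})_+/\alpha$ is the occupancy of a policy. Then it equals $d_\alpha^*$, and for every $V$,*

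$$L_\alpha(V)-L_\alpha(V^\circ)=\tfrac12\|(U_V)_+-(U_{V^\circ})_+\|_{2,\mu}^2+\mathbb E_\mu[(U_{V^\circ})_+(U_V)_-].$$

**Assumption 1 (Concentrability).** $C^{\pi_\alpha^*}\le C$ and $C^{\pi^*}\le C$.

**Assumption 2 (Realizability).** $V_\alpha^*\in\mathcal V$ and $\pi_\alpha^*\in\Pi$.

**Proposition 2.** *Under these assumptions, $J(\pi^*)-J(\pi_\alpha^*)\le C\alpha/2$. If $\pi_\alpha^*$ gives positive probability to every action at every state and goal, then every policy is $C\alpha$-optimal.*

Both propositions are proved in Appendix A.

**Remark 1.** Besides removing the model class, we make two changes to the assumptions of Zhu and Zhang (2023).

First, we include coverage of $\pi^*$. Their Proposition 3.1 omits it, but its proof reverses the sign of the penalty, and the claim fails when the best action is never logged.

Second, we do not require all policies in $\Pi$ to be bounded below by some $\tau>0$. By Proposition 2, that condition together with $\pi_\alpha^*\in\Pi$ would make every policy $C\alpha$-optimal, so no data would be needed.

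### 3.1 $V$-Learning

We replace $u_+$ by a polynomial near its kink. By (3), $U^*\le C\alpha$ on the support of $\mu$. The polynomial therefore needs to be accurate only up to $C\alpha$, provided that it does not underestimate $u_+$ beyond that point.

**Lemma 1 (One-sided approximation).** *Let $n$ be an odd positive integer, let $0<\beta\le\lambda$, and put $\kappa_0=\sqrt{\beta\lambda}/n+\lambda/n^2$. There is an explicit polynomial $q$ of degree at most $4n$ such that:*

1. *$|q(u)|\le|u|$ on $[-\lambda,\beta]$;*
2. *$|q(u)|\lesssim\kappa_0$ on $[-\lambda,0]$;*
3. *$u(u-q(u))\lesssim\kappa_0^2$ for every $u\ge0$.*

Assume $m\ge200$; otherwise the algorithm may return any policy. Let $n$ be the largest odd integer at most $m/200$, and set

$$B=V_{\max}+2,\quad D=4n,\quad b=\lfloor k/(4D)\rfloor,\quad\lambda=100B/\sqrt b,\quad\beta=\min\{C\alpha,\lambda\}.$$

Let $q(u)=\sum_{j\le D}q_ju^j$ be the polynomial of Lemma 1. Given $2Db$ numbers, let $\bar Y_0$ be the mean of the first $Db$. Let $\bar Y_1,\dots,\bar Y_D$ be the means of the rest, in blocks of size $b$. Define

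$$\Psi=\begin{cases}0,&\bar Y_0<-\lambda/2,\\ \sum_{j\le D}q_j\bar Y_1\cdots\bar Y_j,&|\bar Y_0|\le\lambda/2,\\ \bar Y_1,&\bar Y_0>\lambda/2.\end{cases}\tag{4}$$

For $\delta\in(0,1)$, put $\iota=\log(8|\mathcal V||\Pi|/\delta)$. Let $\operatorname{clip}$ truncate its argument at $\pm N^{3/5}\iota^{-1/2}$.

**Algorithm 1 ($V$-learning with repeated next states).**

1. For each $V$ and record $i$, form the $k$ numbers $r_i+\gamma V(s'_{i,j};g_i)-V(s_i;g_i)+\alpha$. Apply (4) to two disjoint groups of size $2Db$, obtaining $\Psi_{V,i}$ and $\Psi'_{V,i}$.
2. Let $\hat V$ minimize over $\mathcal V$ the objective
$$\hat L(V)=\frac{\alpha(1-\gamma)}N\sum_iV(s_{0,i};g_{0,i})+\frac1{2N}\sum_i\operatorname{clip}(\Psi_{V,i}\Psi'_{V,i}).$$
3. Output the weights $\hat w_i=\operatorname{clip}(\Psi_{\hat V,i})/\alpha$.

### 3.2 Policy Learning

Write $\hat{\mathbb E}f=\frac1N\sum_i\hat w_if(s_i,a_i,g_i)$. For $\pi',\pi''\in\Pi$, define the action set $E_{\pi',\pi''}(s,g)=\{a:\pi'(a|s,g)>\pi''(a|s,g)\}$.

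**Algorithm 2 (Policy learning).** Use either of the following rules.

* **Minimum distance.** Output a policy $\hat\pi\in\Pi$ that minimizes
$$\hat S(\pi)=\max_{\pi',\pi''\in\Pi}\Big|\hat{\mathbb E}\big[\mathbf 1\{a\in E_{\pi',\pi''}\}-\pi(E_{\pi',\pi''}|s,g)\big]\Big|.$$
* **Weighted likelihood.** Output a maximizer of $\hat{\mathbb E}\log\pi(a|s,g)$ over the smoothed class $\{(1-\frac1N)\pi+\frac1{N|\mathcal A|}:\pi\in\Pi\}$.

The first rule adapts Yatracos (1985) and resembles the cloning step of Zhan et al. (2022). The second preserves the minimax-free structure of VP-learning, at the cost of a logarithm.

## 4 Theoretical Guarantees

We analyze the two learning steps, state the lower bound, and then combine the results. Let $\epsilon_{\rm stat}=\iota^{1/2}N^{-2/5}$.

### 4.1 Analysis of $V$-Learning

In this subsection, assume $m\ge200$, $\Gamma<1$ and $\epsilon_{\rm stat}\le1$.

**Lemma 2 (Bias and variance).** *Apply (4) to i.i.d. variables in $[-B,B]$ with mean $u$. Let $\psi=\mathbb E\Psi$ and $\xi^2=\kappa^2+1/N$. Then:*

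1. *$(\psi-u_+)^2\le\psi^2-u_+^2+O(\xi^2)$;*
2. *if $u\le C\alpha$, then $\psi^2\le u_+^2+O(\xi^2)$;*
3. *$\mathbb E\Psi^2\lesssim N^{1/10}$.*

By the first property, a candidate with badly estimated weights pays for that error in its objective. By the second, $V_\alpha^*$ pays almost nothing.

**Lemma 3 (Accuracy of the weights).** *Under Assumptions 1 and 2, fix at most $|\Pi|^3$ functions $f:\mathcal S\times\mathcal A\times\mathcal G\to[-1,1]$. With probability at least $1-\delta$, all of them satisfy*

$$|\hat{\mathbb E}f-\mathbb E_{d_\alpha^*}f|\lesssim\Gamma+\sqrt{\epsilon_{\rm stat}}/\alpha.$$

Lemmas 1–3 are proved in Appendix B.

### 4.2 Analysis of Policy Learning

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the minimum distance rule satisfies*

$$J(\pi^*)-J(\hat\pi)\lesssim\alpha+\Gamma+\frac{\iota^{1/4}}{\alpha N^{1/5}}.$$

*The weighted likelihood rule satisfies the same bound with the last two terms multiplied by $\log(N|\mathcal A|)$.*

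The proof is in Appendix C. We do not claim that the last term is optimal.

### 4.3 Lower Bound

Let $Q_u=\mathrm{Bernoulli}(\frac12+2u)^{\otimes k}$. We first find two populations of coins that are hard to distinguish but have different mean positive parts.

**Lemma 4 (Indistinguishable populations).** *Let $\alpha\le1/64$. For arbitrarily large $M$, there are lists $u^+,u^-\in[-\frac14,\alpha]^M$ with*

$$\frac1M\sum_j\big[(u_j^+)_+-(u_j^-)_+\big]\gtrsim\kappa,\qquad\mathrm{TV}\Big(\frac1M\sum_jQ_{u_j^+},\ \frac1M\sum_jQ_{u_j^-}\Big)\le\frac1{4N}.$$

**Theorem 2 (Lower bound).** *For every $N,k,\alpha$, there are classes with $|\mathcal V|,|\Pi|\le2$ and $V_{\max}=2$, and a finite family of instances with one goal, two actions and $\gamma=1/2$, such that:*

1. *in every instance, Assumption 2 holds, $L_\alpha$ has a unique minimizer, and $C^\pi\le16$ for every policy $\pi$;*
2. *every learner, even one that may output policies outside $\Pi$, satisfies on some instance*
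$$\mathbb E[J(\pi^*)-J(\hat\pi)]\gtrsim\alpha+\Gamma.$$

*For $\alpha\le1/64$, the bound $\Omega(\Gamma)$ holds on such a family in which the behavior policy is uniform and $\mu,r,\rho$ are known.*

*Proof sketch.* At a state $z$, action $j$ leads into a large block $X_j$. One action reaches safe states. The other reaches states where the learner must guess an action. The two blocks carry the populations of Lemma 4 in an unknown order.

By (3), the optimal flow through a block is determined by the mean positive part of its advantages. We balance the construction so that the difference between the two blocks is exactly the flow through $z$, which is of order at least $\kappa/\alpha=\Gamma$. All transition probabilities into the blocks are then the same under both orders. To act correctly at $z$, the learner must distinguish the two populations. Appendix D gives the full proof. ∎

### 4.4 Main Theorem: The Number of Next States

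Fix $\gamma=1/2$, $C\ge16$, $V_{\max}\ge2$ and a bound $K\ge2$ on $|\mathcal V|$ and $|\Pi|$. Let $\mathfrak R(N,k,\alpha)$ be the minimax expected suboptimality under Assumptions 1 and 2, in the worst case over spaces and classes. In this subsection, constants may also depend on $K$.

**Theorem 3.** *For every $k$ and $\alpha$,*

$$\lim_{N\to\infty}\mathfrak R(N,k,\alpha)\asymp\min\Big\{1,\ \alpha+\frac1{k\sqrt\alpha}\Big\},$$

*and the infimum of this limit over $\alpha$ is $\Theta(k^{-2/3})$. For sufficiently small $\epsilon$ and every $N\ge\epsilon^{-11}$, the least $k$ for which some $\alpha\in(0,1]$ gives $\mathfrak R(N,k,\alpha)\le\epsilon$ is of order*

$$\max\Big\{\epsilon^{-3/2},\ \min\Big\{\frac{\epsilon^{-4}}{\log N},\ \frac{\epsilon^{-6}}{\log^3N}\Big\}\Big\}.\tag{5}$$

The proof is in Appendix E.

## 5 Conclusions

The transition model in VP-learning cannot be replaced by any fixed number of next-state samples. With polynomially many logged pairs, $\tilde\Theta(\epsilon^{-4})$ next states per pair are necessary and sufficient. With unlimited pairs, the number is $\Theta(\epsilon^{-3/2})$.

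The lower bound uses the fact that $\pi_\alpha^*$ carries no information about states it never visits. Two open directions are whether realizability of a policy that is also greedy at those states changes the answer, and what the sharp dependence on the horizon and on $C$ is.

## References

* L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
* T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
* J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
* R. DeVore and X. Yu. Pointwise estimates for monotone polynomial approximation. *Constructive Approximation*, 1985.
* Y. Duan, C. Jin and Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. *ICML*, 2021.
* D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
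* Y. Hu, X. Chen and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 2020.
* Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
* J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
* O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
* H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
* Y. J. Ma, J. Yan, D. Jayaraman and O. Bastani. How far I'll go: Offline goal-conditioned reinforcement learning via $f$-advantage regression. *NeurIPS*, 2022.
* K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
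* R. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
* Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
* W. Zhan, B. Huang, A. Huang, N. Jiang and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.
* H. Zhu and A. Zhang. Provably efficient offline goal-conditioned reinforcement learning with general function approximation and single-policy concentrability. *NeurIPS*, 2023.
* A. Zygmund. *Trigonometric Series*, Volume II, Chapter X. Cambridge University Press, 1959.

## Appendix A. Proofs of the Propositions in Section 3

### A.1 Proof of Proposition 1

For an occupancy $d=w\mu$ we have $\mathbb E_\mu w=1$. By (2), its regularized return is

$$(1-\gamma)\mathbb E_0V^\circ+\mathbb E_\mu\big[wU_{V^\circ}-\tfrac\alpha2w^2\big]-\tfrac\alpha2.$$

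The integrand is maximized over $w\ge0$ at $w=(U_{V^\circ})_+/\alpha$. This proves the first claim.

Applying (2) to this occupancy with both $V$ and $V^\circ$ gives

$$\alpha(1-\gamma)\mathbb E_0(V-V^\circ)=-\mathbb E_\mu[(U_{V^\circ})_+(U_V-U_{V^\circ})].$$

Substitute this into $L_\alpha(V)-L_\alpha(V^\circ)$, write $U_V=(U_V)_+-(U_V)_-$, and complete the square. ∎

### A.2 Proof of Proposition 2

Optimality of $d_\alpha^*$ gives

$$J(\pi^*)-J(\pi_\alpha^*)\le\tfrac\alpha2\mathbb E_\mu(d^{\pi^*}/\mu-1)^2\le C\alpha/2.$$

If $\pi_\alpha^*$ is everywhere positive, then $d^\pi\ll d_\alpha^*$ for every $\pi$. By (3), $0<U^*\le C\alpha$ holds $d^\pi$-almost surely. By (2), all returns lie in one interval of length $C\alpha$. ∎

## Appendix B. Proofs for $V$-Learning

### B.1 Proof of Lemma 1

We integrate a power of a Chebyshev kernel, a standard device in monotone approximation (DeVore and Yu, 1985).

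Let $\theta_0$ be the smallest angle of the form $(2j-1)\pi/(2n)$, $j\ge1$, for which $\beta':=\lambda(1-\cos\theta_0)\ge\beta$. Since $n$ is odd, $\pi/2$ is such an angle, so $\theta_0\le\pi/2$. Since $1-\cos\theta\ge4\theta^2/\pi^2$ on $[0,\pi/2]$,

$$\theta_0\le\tfrac\pi2\sqrt{\beta/\lambda}+\pi/n.$$

Let $T_n$ be the Chebyshev polynomial, and put $G(v)=T_n(\cos\theta_0+v/\lambda)$. Then $G(0)=0$, and $|G|\le1$ on $[-\lambda,\beta']$. Define

$$h(u)=\frac1Z\int_{-\lambda}^u\Big(\frac{G(v)}v\Big)^4dv,\qquad q(u)=uh(u),$$

where $Z$ is chosen so that $h(\beta')=1$. The polynomial $q$ has degree at most $4n$. The function $h$ is nondecreasing on all of $\mathbb R$, so it lies in $[0,1]$ on $[-\lambda,\beta']$. This proves item 1.

To bound $Z$ from below, let $\omega=\pi/(4n)\le\theta_0/2$. For $j=1,2$, put

$$v_j=\lambda(\cos(\theta_0-j\omega)-\cos\theta_0)=2\lambda\sin(\theta_0-j\omega/2)\sin(j\omega/2).$$

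Then $v_1\le\lambda\theta_0\omega\lesssim\kappa_0$ and $v_2\le\beta'$. Also $G^4\ge1/4$ on $[v_1,v_2]$. Concavity of the sine gives

$$\frac{v_2}{v_1}=2\cos(\omega/2)\frac{\sin(\theta_0-\omega)}{\sin(\theta_0-\omega/2)}\ge\frac43\cos\frac\pi8>1.2.$$

Hence $Z\ge\frac14\int_{v_1}^{v_2}v^{-4}dv\gtrsim\kappa_0^{-3}$. For nonzero $u\in[-\lambda,\beta']$, it follows that

$$|h(u)-\mathbf 1\{u>0\}|\le\min\Big\{1,\frac1{3Z|u|^3}\Big\}\lesssim\min\Big\{1,\frac{\kappa_0^3}{|u|^3}\Big\}.$$

Multiplying by $|u|$ gives item 2. Multiplying by $u^2$ gives item 3 for $u\le\beta'$. For $u>\beta'$ we have $h(u)\ge1$, so $u(u-q(u))\le0$. ∎

### B.2 Proof of Lemma 2

**Parameters.** We have $m/150\le D\le m/50$ and $\lambda\asymp\ell$. Since $\Gamma<1$, we have $\kappa=\sqrt{\ell\min\{\alpha,\ell\}}/m<\alpha$. Moreover, $\ell/m^2\le\kappa$. This is immediate if $\ell\le\alpha$, and otherwise it follows from $\ell/m^2=\kappa^2/\alpha$. Thus $\kappa_0\lesssim\kappa$.

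Let $p_-,p_0,p_+$ be the probabilities of the three cases in (4). Let $\hat q$ be the expression in the middle case. Independence gives $\mathbb E\hat q=q(u)$ and

$$\psi=p_0q(u)+p_+u.$$

**Coefficients.** The polynomial $x\mapsto q(\lambda x)/\lambda$ is bounded by one on $[-1,0]$. Its coefficients in the basis $T_j(2x+1)$ are therefore at most two in absolute value. Each $T_j(2x+1)$ has nonnegative monomial coefficients, with sum $T_j(3)\le6^j$. Thus $\sum_j|q_j|\lambda^j\le3\cdot6^D\lambda$.

Put $y=\max\{1,|u|/\lambda\}$. Each block mean has second moment at most $u^2+B^2/b\le2\lambda^2y^2$. By independence and Minkowski's inequality,

$$q(u)^2\le\mathbb E\hat q^2\le9\lambda^2(72y^2)^D.\tag{6}$$

**Misclassification.** We claim that

$$u\ge0\Rightarrow p_-\le\frac1N,\qquad u\le0\Rightarrow p_+\le\frac1N,\qquad|u|>\lambda\Rightarrow p_0\mathbb E\hat q^2\le\frac{9B^2}N.\tag{7}$$

If $m=k$, then $b\le150/4$ and $\lambda>2B$. Hence $p_0=1$ and $|u|<\lambda$, so (7) holds.

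Otherwise $D\ge(\log N)/150$. Hoeffding's inequality bounds the probability of a one-sided deviation of $\bar Y_0$ by $x$ by $\exp(-5000Dx^2/\lambda^2)$. Taking $x=\lambda/2$ proves the first two implications. If $|u|>\lambda$, then $\lambda<B$ and $p_0\le e^{-1250Dy^2}$. The third implication now follows from (6) and $72y^2\le e^{5y^2}$.

**Conclusion.** Item 3 follows from (6), (7), $\lambda\le100B$ and $72^D\le2N^{1/10}$.

For item 1, observe that $(\psi-u_+)^2-(\psi^2-u_+^2)=2u_+(u_+-\psi)$. This vanishes for $u\le0$. For $u>0$, Lemma 1 and (7) give

$$u(u-\psi)=p_0u(u-q(u))+p_-u^2\lesssim\xi^2.$$

For item 2, Jensen's inequality gives $\psi^2\le p_0q(u)^2+p_+u^2$. There are three cases.

* If $u<0$, both terms are $O(\xi^2)$, by Lemma 1 and (7).
* If $0\le u\le\beta$, their sum is at most $u^2$.
* If $\beta<u\le C\alpha$, then $\beta=\lambda$, and (7) bounds their sum by $u^2+9B^2/N$. ∎

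### B.3 Proof of Lemma 3

Let $\psi_V(s,a,g)$ be the conditional mean of $\Psi_{V,i}$ given $(s_i,a_i,g_i)=(s,a,g)$. Lemma 2 applies with $u=U_V(s,a;g)$. The product $\Psi_{V,i}\Psi'_{V,i}$ has conditional mean $\psi_V^2$ and second moment $O(N^{1/5})$.

Clipping a variable with this second moment changes its mean by $O(N^{1/5}\cdot N^{-3/5}\iota^{1/2})=O(\epsilon_{\rm stat})$. Bernstein's inequality bounds the deviation of the clipped average by the same order. The same reasoning applies to $\operatorname{clip}(\Psi_{V,i})f$, and Hoeffding's inequality handles the initial-state term. By a union bound, with probability at least $1-\delta$, every $V$ and $f$ satisfy

$$|\hat L(V)-\tilde L(V)|\lesssim\epsilon_{\rm stat},\qquad\Big|\frac1N\sum_i\operatorname{clip}(\Psi_{V,i})f(s_i,a_i,g_i)-\mathbb E_\mu[\psi_Vf]\Big|\lesssim\epsilon_{\rm stat},\tag{8}$$

where $\tilde L(V)=L_\alpha(V)+\frac12\mathbb E_\mu[\psi_V^2-(U_V)_+^2]$.

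Since $U^*\le C\alpha$ on the support of $\mu$, item 2 of Lemma 2 gives $\tilde L(V_\alpha^*)\le L_\alpha(V_\alpha^*)+O(\xi^2)$. Item 1 and Proposition 1 give

$$\tilde L(\hat V)\ge L_\alpha(V_\alpha^*)+\tfrac12\|(U_{\hat V})_+-U_+^*\|_{2,\mu}^2+\tfrac12\|\psi_{\hat V}-(U_{\hat V})_+\|_{2,\mu}^2-O(\xi^2).$$

By (8) and the choice of $\hat V$, we also have $\tilde L(\hat V)\le\tilde L(V_\alpha^*)+O(\epsilon_{\rm stat})$. The triangle inequality therefore yields

$$\|\psi_{\hat V}-U_+^*\|_{2,\mu}\lesssim\kappa+\sqrt{\epsilon_{\rm stat}}.$$

Combine this with the second part of (8), divide by $\alpha$, and use (3). ∎

## Appendix C. Proof for Policy Learning

*Proof of Theorem 1.* Returns lie in $[0,1]$. If $m<200$, $\Gamma=1$ or $\epsilon_{\rm stat}>1$, the asserted bound is at least a positive constant, and there is nothing to prove. Otherwise put $\zeta=\Gamma+\sqrt{\epsilon_{\rm stat}}/\alpha$. By Proposition 2, it suffices to compare $\hat\pi$ with $\pi_\alpha^*$.

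**Minimum distance.** If we replace $\hat{\mathbb E}$ by $\mathbb E_{d_\alpha^*}$ in $\hat S(\pi)$, the maximum is attained at $(\pi',\pi'')=(\pi_\alpha^*,\pi)$. Its value is

$$S(\pi)=\mathbb E_{d_\alpha^*}\mathrm{TV}\big(\pi_\alpha^*(\cdot|s,g),\pi(\cdot|s,g)\big).$$

Lemma 3 gives $|\hat S-S|\lesssim\zeta$ on $\Pi$. Since $S(\pi_\alpha^*)=0$, we obtain $S(\hat\pi)\lesssim\zeta$. The performance difference identity $J(\pi)-J(\pi')=\mathbb E_{d^\pi}[Q^{\pi'}-V^{\pi'}]$ then gives

$$J(\pi_\alpha^*)-J(\hat\pi)\le S(\hat\pi)/(1-\gamma)\lesssim\zeta.$$

**Weighted likelihood.** Let $\Lambda=\log(N|\mathcal A|)$, and apply Lemma 3 to the functions $(\log\pi)/\Lambda$ for $\pi$ in the smoothed class. The smoothed version of $\pi_\alpha^*$ is at least $(1-1/N)\pi_\alpha^*$. Hence

$$\mathbb E_{d_\alpha^*}\log(\pi_\alpha^*/\hat\pi)\lesssim1/N+\Lambda\zeta\lesssim\Lambda\zeta.$$

Stop a trajectory after each action with probability $1-\gamma$. Its last state-action pair, together with the goal, has law $d^\pi$. The chain rule and data processing give

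$$\mathrm{KL}(d_\alpha^*\|d^{\hat\pi})\le\frac1{1-\gamma}\mathbb E_{d_\alpha^*}\log(\pi_\alpha^*/\hat\pi).$$

Let $F$ be the support of $d_\alpha^*$. By data processing again,

$$d^{\hat\pi}(F^c)\le-\log d^{\hat\pi}(F)\le\mathrm{KL}(d_\alpha^*\|d^{\hat\pi})\lesssim\Lambda\zeta.$$

We have $0<U^*\le C\alpha$ on $F$, and $U^*\ge-B$ everywhere. By (2),

$$J(\pi_\alpha^*)-J(\hat\pi)\le C\alpha+B\,d^{\hat\pi}(F^c)\lesssim\alpha+\Lambda\zeta.\qquad∎$$

## Appendix D. Proofs for the Lower Bound

### D.1 Proof of Lemma 4

The symbols $n,\lambda,\theta_0$ are local to this proof. Set

$$n=14m,\quad\lambda=\tfrac1{32}\min\{\ell,\alpha m^2\},\quad\sigma=\max\big\{\tfrac1m,\min\{1,\sqrt{\alpha/\ell}\}\big\},\quad\theta_0=\arcsin\sigma.$$

Checking the cases $\ell\le\alpha$, $\alpha<\ell\le\alpha m^2$ and $\ell>\alpha m^2$ gives

$$\lambda\sigma^2\le\alpha,\qquad\lambda\sigma/m=\kappa/32,\qquad n\sigma\ge14.$$

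The function $u(\theta)=\lambda(\cos\theta-\cos\theta_0)$ satisfies $|u|\le\ell/16$ and $u\le\lambda\sigma^2\le\alpha$.

**Matching moments.** Let $F_n(x)=\sin^2(nx/2)/(n\sin^2(x/2))$ be the Fejér kernel. It has degree $n-1$ and integral $2\pi$ over $[-\pi,\pi]$. Define

$$R(\theta)=\cos(2n(\theta-\theta_0))\,F_n(\theta-\theta_0).$$

All frequencies of $R$ lie strictly between $n$ and $3n$ in absolute value. Hence $\int u^jR''=0$ for $0\le j\le n$.

Bernstein's inequality states that $\|f'\|_1\le d\|f\|_1$ for a trigonometric polynomial of degree $d$ (Zygmund, 1959). It gives $\|R''\|_1\le18\pi n^2$. So $(R'')_+$ and $(R'')_-$ have equal mass, at most $9\pi n^2$. Normalize them to probability densities, and let $\nu^+$ and $\nu^-$ be their images under $u$. These measures have the same first $n$ moments.

**Separating positive parts.** Integrating by parts twice,

$$\begin{aligned}\int(\cos\theta-\cos\theta_0)_+R''(\theta)\,d\theta&=\sigma\big(R(\theta_0)+R(-\theta_0)\big)-\int_{-\theta_0}^{\theta_0}R(\theta)\cos\theta\,d\theta\\&\ge n\sigma-\frac1{n\sigma}-2\pi\ \ge\ \frac{n\sigma}2.\end{aligned}$$

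Therefore $\int u_+\,d(\nu^+-\nu^-)\ge\lambda\sigma/(18\pi n)\gtrsim\kappa$.

**Indistinguishability.** Relative to the uniform law on $\{\pm1\}^k$, the density of $Q_u$ is $\prod_j(1+4uy_j)$. By Parseval's identity, the squared $L^2$ distance between the two mixture densities is

$$\sum_{j=n+1}^k\binom kj\Big(\int(4u)^j\,d(\nu^+-\nu^-)\Big)^2\le4\sum_{j>n}\Big(\frac{ek\ell^2}{16j}\Big)^j\le80^{-n}.$$

If $m=k$, the sum on the left is empty. Otherwise $n\ge14\log N$. In both cases, the total variation distance is at most $1/(8N)$.

Finally, approximate $\nu^+$ and $\nu^-$ weakly by uniform measures on lists of a common length. Both quantities in the lemma are continuous under this approximation. Repeating the lists makes $M$ arbitrarily large. ∎

### D.2 Construction of the Hard Instances

Let $\alpha\le1/64$, and take $u^\pm$ from Lemma 4. Write $\phi^\pm(t)=\frac1M\sum_j(u_j^\pm-t)_+$. The function $\phi^+$ is nonincreasing and 1-Lipschitz, and $\kappa\lesssim\phi^+(0)-\phi^-(0)\le\alpha$. Hence the equation

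$$\phi^+(t)-\phi^-(0)=\tfrac{21}4t\tag{9}$$

has a solution with $\kappa\lesssim t\le\alpha/5$. Put $\eta=t/(144\alpha)$, so that $\Gamma\lesssim\eta\le1/720$.

**Two lists.** Extend each of $u^+$ and $u^-$ to length $9M$ by appending:

* $M$ copies of $\alpha$;
* $M$ copies of $-1/4$;
* $2M$ copies of $0$;
* $4M$ copies of $t$.

Assign the threshold $t$ to the $+$ list and the threshold $0$ to the $-$ list. In each list, pair every entry below the threshold with a distinct entry equal to the threshold. This is possible because at most $4M$ entries of the $+$ list, and at most $2M$ entries of the $-$ list, lie below the threshold. Every remaining entry is its own partner.

**States.** The initial state is $s_0$. There is a state $z$, two blocks $X_1,X_2$ of size $9M$, and four absorbing states $o_1,o_2,\top,\bot$. The actions are $1$ and $2$, the behavior policy is uniform, and $\gamma=1/2$.

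An instance is specified by $i\in\{1,2\}$, a bijection from $X_i$ to the positions of the $+$ list, and a bijection from $X_{\bar i}$ to the positions of the $-$ list, where $\bar i=3-i$.

For a block state $x$, let $u(x,1)$ be its entry, $u(x,2)$ its partner's entry, and $t_x$ its threshold. The pairing ensures that

$$w(x):=\frac{(u(x,1)-t_x)_+}\alpha=\frac{(u(x,2)-t_x)_+}\alpha\in[0,1],\qquad\max_au(x,a)\ge t_x.\tag{10}$$

The *safe* states are the $M$ states of $X_i$ assigned an appended copy of $\alpha$. The *risky* states are the $2M$ states of $X_{\bar i}$ assigned an appended copy of $-1/4$ or a partner of one. Each risky state has one *bad* action with $u=-1/4$, and its other action has $u=0$. Each action is bad at exactly half of the risky states.

**Transitions.** From a block state $x$, action $a$ leads to $\top$ with probability $\frac12+2u(x,a)$, and otherwise to $\bot$.

From $z$, action $i$ leads to a uniformly random safe state, and action $\bar i$ to a uniformly random risky state. Thus action $a$ at $z$ always leads into $X_a$.

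From $s_0$, set $P(z|s_0,1)=\eta$ and $P(z|s_0,2)=\frac1{18}-\eta$. For block states $x$, set

$$\begin{aligned}P(x|s_0,1)&=\frac{w(x)}{72M}-\frac\eta2P(x|z,i),\\ P(x|s_0,2)&=\frac1{36M}-P(x|s_0,1)-\frac1{72}\sum_aP(x|z,a).\end{aligned}\tag{11}$$

The remaining probability of action $a$ goes to $o_a$.

These are valid probabilities. Safe states have $w(x)=1-t/\alpha\ge4/5$, so the first line of (11) is nonnegative. Each term subtracted in the second line is at most $1/(72M)$. The total probability of entering the blocks is at most $1/2$, so $P(o_a|s_0,a)\ge1/3$.

Summing the first line of (11) over each block and using (9),

$$P(X_i|s_0,1)=\frac{\phi^+(t)+\alpha-t-t/4}{72\alpha}=\frac{\phi^-(0)+\alpha+4t}{72\alpha}=P(X_{\bar i}|s_0,1).$$

Together with the second line of (11), this gives

$$P(X_1|s_0,a)=P(X_2|s_0,a)\qquad\text{for }a=1,2.\tag{12}$$

**Policies and occupancies.** Let $\pi_i$ take action $1$ at $s_0$, take action $i$ at $z$, and be uniform elsewhere. Write $\bar\mu=2\mu$ and $\bar d=2d^{\pi_i}$ for the unnormalized occupancies. The flow equations give $\bar\mu(z,a)=1/144$ and $\bar d(z,i)=\eta/2$. For block states, they give

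$$\begin{aligned}\bar\mu(x)&=\tfrac14\sum_aP(x|s_0,a)+\tfrac1{288}\sum_aP(x|z,a)=\frac1{144M},\\ \bar d(x)&=\tfrac12P(x|s_0,1)+\tfrac\eta4P(x|z,i)=\frac{w(x)}{144M}.\end{aligned}$$

Thus the ratio $W=d^{\pi_i}/\mu$ satisfies

$$W(x,a)=w(x),\quad W(z,i)=\frac t{2\alpha},\quad W(z,\bar i)=0,\quad W(s_0,1)=2,\quad W(s_0,2)=0.\tag{13}$$

Actions affect at most three transitions of a trajectory. So the state occupancy of any policy is at most eight times that of the uniform policy, and $C^\pi\le16$ for every $\pi$.

**Values and rewards.** Define

$$V_i(x)=1+t_x,\qquad V_i(s_0)=V_i(z)=V_i(o_1)=1,\qquad V_i(\top)=\tfrac32,\qquad V_i(\bot)=\tfrac12.$$

Choose $V_i(o_2)$ so that $\mathcal TV_i(s_0,1)-\mathcal TV_i(s_0,2)=4\alpha$. Since $P(o_2|s_0,2)\ge1/3$, we have $|V_i(o_2)-1|\le15\alpha$. Hence $0\le V_i\le2$.

Set $r=\frac12-\alpha$ at $z$ and on both blocks. For $s\in\{s_0,o_1,o_2,\top,\bot\}$, set

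$$r(s)=V_i(s)-\tfrac12\mathcal TV_i(s,1)+\alpha(W(s,1)-1).\tag{14}$$

Because $0\le W\le16$ and $\alpha\le1/64$, all rewards lie in $[0,1]$, and $r(\top)-r(\bot)\ge1/4$.

The instances differ only by relabeling block states and possibly exchanging the two actions at $z$. Consequently, $r$ and $\mu$ are the same in all of them, and $V_i$ and $\pi_i$ depend only on $i$. Take $\mathcal V=\{V_1,V_2\}$ and $\Pi=\{\pi_1,\pi_2\}$.

### D.3 Realizability and Uniqueness

Write $U=U_{V_i}$. Direct substitution gives

$$U(x,a)=u(x,a)-t_x,\quad U(z,i)=t/2,\quad U(z,\bar i)=0,\quad U(s_0,1)=2\alpha,\quad U(s_0,2)=0.$$

At the absorbing states, (14) gives $U=\alpha W$. By (10) and (13), $U_+=\alpha W$ everywhere. Proposition 1 shows that $d_\alpha^*=d^{\pi_i}$ and that $V_i$ minimizes $L_\alpha$. Since $\pi_i$ is uniform at every state it does not visit, $\pi_\alpha^*=\pi_i$.

For uniqueness, let $V_i+f$ be another minimizer. The distribution $\mu$ has full support, so Proposition 1 gives $(U_{V_i+f})_+=U_+$. Hence $f(s)=\gamma\mathcal Tf(s,a)$ when $U(s,a)>0$, and $f(s)\ge\gamma\mathcal Tf(s,a)$ when $U(s,a)=0$.

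The equalities force $f=0$ on the states visited by $\pi_i$. Every state has an action with $U\ge0$, so $\min f\ge\gamma\min f$, and therefore $f\ge0$. The inequality at $(s_0,2)$ now forces $f=0$ on the support of $P(\cdot|s_0,2)$. By (11), this support contains every state that $\pi_i$ does not visit. Thus $f=0$.

### D.4 The $\Omega(\Gamma)$ Bound

At a risky state, the bad action has gap

$$V^*-Q^*=\gamma\cdot\frac12\cdot\frac{r(\top)-r(\bot)}{1-\gamma}\ge\frac18.$$

Both actions at $s_0$ reach $z$ with probability at least $\eta$. Let $x^\dagger$ be a fresh uniformly random risky state, and let $a^\dagger$ be its bad action. Since $J(\pi^*)-J(\hat\pi)=\mathbb E_{d^{\hat\pi}}[V^*-Q^*]$ and $(1-\gamma)\gamma^2=1/8$,

$$\mathbb E[J(\pi^*)-J(\hat\pi)]\ge\frac\eta{64}\,\mathbb E\big[\hat\pi(\bar i|z)\,\hat\pi(a^\dagger|x^\dagger)\big].\tag{15}$$

Draw $i$ and the two bijections uniformly at random. We may generate the data and $x^\dagger$ first in terms of list positions, and apply the bijections afterward.

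At most $H=N(k+1)+1$ block states are drawn. Given the earlier draws, each draw equals a specified block state with probability at most $1/M$. So a repetition occurs with probability at most $H^2/M$. If there is no repetition, the labels are uniformly random distinct elements of their blocks.

Consider the ideal experiment that always assigns such distinct random labels. For $M\ge16H^2$, it can be coupled with the real experiment so that they agree with probability at least $15/16$. It has two properties.

First, $a^\dagger$ is a fair coin independent of $i$, the data and the label of $x^\dagger$. The expectation on the right of (15) therefore equals $\frac12\mathbb E\hat\pi(\bar i|z)$.

Second, the data are a randomized function, not depending on $i$, of the *coarse data*, in which each block state is replaced by the name of its block. The starting pair of a coarse record has the same law under $i=1$ and $i=2$. By (12) and the transitions at $z$, so do the next states of every record that starts outside the blocks. If a record starts in a block, then under either action its next states follow the uniform mixture of $Q_u$ over that block's list. The two lists have the same appended entries, so these mixtures are within $1/(4N)$ in total variation by Lemma 4.

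The two laws of the data are therefore within $1/4$ in total variation, which gives $\mathbb E\hat\pi(\bar i|z)\ge3/8$. In the real experiment, the expectation on the right of (15) is at least $3/16-1/16=1/8$. Some instance thus has expected suboptimality at least $\eta/512\gtrsim\Gamma$.

### D.5 The $\Omega(\alpha)$ Bound and Proof of Theorem 2

Let $\alpha\in(0,1]$ and $\gamma=1/2$, and let $\rho$ be uniform on a set $X$ of $2N$ states. From $x\in X$, action $a$ reaches the absorbing state $\top$ with probability $\frac12+2u(x,a)$, and otherwise reaches the absorbing state $\bot$.

Independently at each $x$, a uniformly random action has $u=\alpha/4$ and behavior probability $2/5$. The other action has $u=-\alpha/6$ and behavior probability $3/5$. The behavior policy is uniform at $\top$ and $\bot$. Use the following rewards and values.

| | $x\in X$ | $\top$ | $\bot$ |
|---|---|---|---|
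| $r$ | $1/2$ | $3/4+\alpha^2/6$ | $1/4-\alpha^2/6$ |
| $V$ | $1$ | $3/2$ | $1/2$ |
| $U_V/\alpha$ | $5/4$ or $5/6$ | $1+\alpha/6$ | $1-\alpha/6$ |

The behavior policy reaches $\top$ with probability $1/2$, and the uniform policy reaches it with probability $1/2+\alpha/12$. So the last row is exactly the density ratio of the uniform policy.

By Proposition 1, $V_\alpha^*=V$ and $\pi_\alpha^*$ is uniform, so singleton classes are realizable. The minimizer is unique because $U_V>0$ everywhere. Every policy has $C^\pi\le4$.

The gap between the two actions at $x$ is at least $5\alpha/12$. At least half of $X$ appears in no transition record. At those states the better action remains a fair coin given the data, because the initial-state samples carry no information about it. The expected suboptimality is therefore at least

$$(1-\gamma)\cdot\frac12\cdot\frac12\cdot\frac{5\alpha}{12}\ge\frac\alpha{20}.$$

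To prove Theorem 2, use the family of Appendix D.2 when $\alpha\le1/64$ and $\Gamma\ge\alpha$. In all other cases $\Gamma\le64\alpha$, and the present family suffices. ∎

## Appendix E. Proof of Theorem 3

The risk is nonincreasing in $N$, so the limit exists. For fixed $k$ and large $N$, we have $m=k$ and $\Gamma=\min\{1,1/(k\sqrt\alpha)\}$. Theorem 2 and Theorem 1 with $\delta=1/N$ give the first claim. The resulting expression is minimized, up to constants, at $\alpha=k^{-2/3}$.

Suppose $\mathfrak R(N,k,\alpha)\le\epsilon$. Theorem 2 gives $\alpha\lesssim\epsilon$ and $\Gamma\lesssim\epsilon$. For small $\epsilon$, (1) then implies

$$km\gtrsim\epsilon^{-4}\qquad\text{or}\qquad km^3\gtrsim\epsilon^{-6}.\tag{16}$$

Since $m\le k$, this gives $k\gtrsim\epsilon^{-3/2}$. Since $m\le2\log N$, it also gives the other term of (5).

Conversely, take $\alpha=c\epsilon$ with $c$ a small constant, and let $k$ be at least $A$ times (5), where $A\ge1$. If $m=k$, then $km^3\ge A\epsilon^{-6}$. If $m=\lceil\log N\rceil$, then $km\ge A\epsilon^{-4}$ or $km^3\ge A\epsilon^{-6}$. So a large constant $A$ makes $\Gamma/\epsilon$ as small as required.

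Finally, with $\delta=1/N$ and $N\ge\epsilon^{-11}$, both the failure probability and the last term of Theorem 1 are $o(\epsilon)$, uniformly in $N$. Hence $\mathfrak R(N,k,\alpha)\le\epsilon$ for all sufficiently small $\epsilon$. ∎
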